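\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{lema}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sl}{\mathrm{Sl}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Sb}{\overline{S}}

\begin{document}

\title{Spectral Borders and Sufficiency of the Rank Condition for Invariant Control Systems on $\Sl(n,\K)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Let $\K=\R$, $\Cx$ or $\Hq$, and let $a_r+ib_r$, $1\le r\le N$, be the eigenvalues of $B\in\mathfrak{sl}(n,\K)$, taken with $b_r\ge0$ if $\K\neq\Cx$. Assume that $a_1>\cdots>a_N$. We prove that the Lie algebra rank condition implies controllability of $\dot g=Ag+uBg$, $u\in\R$, on $\Sl(n,\K)$ for every drift $A$ if and only if no nonempty proper initial segment of $(b_1,\ldots,b_N)$ is a rearrangement of a final segment. The ``if'' part has a version for arbitrary $B$. It also has a version for all connected noncompact semi-simple matrix groups, when the hyperbolic part of $B$ is regular. Both rest on a Borsuk--Ulam argument in the control semigroup.

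\medskip
\noindent\textbf{MSC 2020.} 93B05, 22E46, 22F30, 55M20.

\section{Introduction and main results}

Let $\K$ be one of $\R$, $\Cx$, $\Hq$ and let $n\ge2$. For $A,B\in\mathfrak{sl}(n,\K)$ consider the invariant system
\begin{equation}\label{sys}
\dot g=Ag+uBg,\qquad u\in\R,
\end{equation}
on the real Lie group $\Sl(n,\K)$. If it is controllable then it satisfies the \emph{rank condition}: $A$ and $B$ generate the Lie algebra over $\R$. In this paper we ask for which $B$ the converse holds for every $A$.

The question comes from a theorem of Rodrigues, San Martin and Santana \cite[Theorem 4.1]{RSS}. They take $\K=\Hq$ and $B=\mathrm{diag}\{a_1+ib_1,\ldots,a_n+ib_n\}$, and they prove controllability under three hypotheses:
\begin{enumerate}
\item[H1.] the rank condition;
\item[H2.] $a_1>a_2\ge\cdots\ge a_{n-1}>a_n$, $b_1b_n\neq0$ and $b_1/b_n\notin\mathbb{Q}$;
\item[H3.] the entries $A_{1n}$ and $A_{n1}$ lie outside $\Cx\cup j\Cx$.
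\end{enumerate}
The rotation provided by H2 is used to turn the two corner entries of $A$ into two full root spaces. One may then ask when H3 can be dropped, and which property of the numbers $b_r$ decides this.

The property turns out to be combinatorial. List the eigenvalues $a_r+ib_r$, $r=1,\ldots,N$, of $B$ with multiplicities, as follows. If $\K=\Cx$ take all of them. If $\K=\Hq$ take the diagonal entries of a complex Jordan form of $B$, normalized by $b_r\ge0$. If $\K=\R$ take those with $b_r\ge0$, so that a conjugate pair is listed once. Suppose that $a_1>\cdots>a_N$. Borrowing a term from the combinatorics of words, we call $B$ \emph{bordered} if
\begin{equation}\label{border}
(b_1,\ldots,b_d)\ \text{ is a rearrangement of }\ (b_{N-d+1},\ldots,b_N)
\end{equation}
for some $1\le d<N$. Our main result (Theorem \ref{main}) is the following.

\begin{quote}
\emph{If $a_1>\cdots>a_N$, then the rank condition implies controllability of (\ref{sys}) for every $A$ if and only if $B$ is not bordered.}
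\end{quote}

It follows that H3 can be deleted from the theorem of \cite{RSS} exactly when $n\le3$. The notion of border extends to every $B$, with repeated real parts and Jordan blocks allowed, and the ``if'' part holds in that generality (Theorem \ref{suff}). We also prove an analogue of the ``if'' part for connected noncompact semi-simple matrix groups, assuming that the hyperbolic part of $B$ is regular (Theorem \ref{general}). The ``only if'' part is proved just for $\Sl(n,\K)$ and distinct $a_r$.

The closest earlier results belong to the line opened by Jurdjevic and Kupka \cite{JK} and continued by El Assoudi, Gauthier and Kupka \cite{EGK}. There $B$ is strongly regular, and $A$ must have nonzero components in the extreme eigenspaces of $\ad B$, with a sign condition if the extreme eigenvalues are real. For complex simple groups, Dos Santos and San Martin \cite{SS1} allowed other pairs of opposite roots. Their method, developed further in \cite{SS2} and \cite{RSS}, uses the topology of flag manifolds. All these criteria prescribe some root components of $A$, in order to place a root subgroup in the closure of the control semigroup.

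Here no component of $A$ is prescribed, and $\ad B$ may have many real eigenvalues. We keep the Lie wedge of \cite{JK} and the flag type of San Martin and Tonelli \cite{SMT}, but we do not look for a subgroup. Instead we show, by the Borsuk--Ulam theorem, that some interior point of the closed control semigroup commutes with the elliptic part of $B$. For the converse we construct drifts for which an indefinite quadratic form is monotone along all trajectories. Such forms are classical in the theory of exponential dichotomies (see Coppel \cite{Co}). The point is to get an estimate that is uniform over unbounded controls, and for this our form depends on both the past and the future of the control.

The paper is organized as follows. Section 2 collects the facts we use. Section 3 contains the Borsuk--Ulam argument, and Section 4 derives the controllability theorems from it. In Section 5 we construct the noncontrollable systems. The last section states the classification and its consequences.

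\section{Background}

In this section and the next, $G\subset\mathrm{Gl}(\ell,\R)$ is a connected noncompact semi-simple matrix group with Lie algebra $\mathfrak g$, and $A,B\in\mathfrak g$ satisfy the rank condition.

The control semigroup $S$ is generated by the elements $e^{t(A+uB)}$ with $t\ge0$ and $u\in\R$. Controllability means $S=G$. If a subset $O\subset\mathfrak g$ generates $\mathfrak g$, then the semigroup generated by $\{e^{tX}:t\ge0,\ X\in O\}$ has interior points \cite{JS}. In particular $\inte S\ne\emptyset$. A dense semigroup with interior points is all of $G$, so (\ref{sys}) is controllable if and only if the closure $\Sb$ equals $G$. We will often use that the interior of a semigroup is a two-sided ideal of it. The Lie wedge
\[
\mathfrak c(S)=\{X\in\mathfrak g:\ e^{tX}\in\Sb\ \text{ for all } t\ge0\}
\]
is a closed convex cone. It contains $A$ and $\pm B$, and it is invariant under $e^{t\ad B}$ for all $t\in\R$ (see \cite{JK}, \cite{HHL}).

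We write the Jordan decomposition of $B$ as
\[
B=E+H+B_{\mathrm{nil}}.
\]
The three terms belong to $\mathfrak g$ and commute. The elliptic part $E$ is semi-simple with imaginary eigenvalues, the hyperbolic part $H$ is semi-simple with real eigenvalues, and $B_{\mathrm{nil}}$ is nilpotent. Both $\ad E$ and $\ad H$ are real polynomials in $\ad B$. The kernel of $\ad E$ is the sum of the generalized eigenspaces of $\ad B$ for the real eigenvalues. We denote by $T$ the torus $\mathrm{cl}\{e^{tE}:t\in\R\}$ and by $Z$ its centralizer in $G$. The group $Z$ has finitely many components, and $Z_0$ denotes its identity component.

A flag manifold $\F=G/P$ is called minimal if $P$ is a maximal proper parabolic subgroup. For $\Sl(n,\K)$ these are the Grassmannians $\mathrm{Gr}_q(\K^n)$, $1\le q<n$. A hyperbolic element $h\in G$ has an attractor $\mathrm{att}(h)\subset\F$, whose stable set is open and dense. The attractor is a compact connected manifold fixed pointwise by $h$, and the identity component of the centralizer of $h$ is transitive on it. It is a union of cells of a Bruhat decomposition of $\F$ (see \cite{DKV} and \cite[Section 2]{SS2}).

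The next theorem is due to San Martin and Tonelli \cite{SMT}. For this formulation see \cite[Theorem 2.4 and Corollary 2.6]{SS2}.

\begin{teo}\label{flagtype}
If $\Sb\ne G$, then some minimal flag manifold $\F$ contains a closed $\Sb$-invariant set $C$ which has nonempty interior and lies in a subset of $\F$ diffeomorphic to a Euclidean space.
\end{teo}

We need the following standard property of the flag type, and include a proof.

\begin{lema}\label{proximal}
Let $\F$ be as in Theorem \ref{flagtype}. If $g\in\inte\Sb$ has hyperbolic part $h$, then $\mathrm{att}(h)\subset\F$ is a single point.
\end{lema}

\begin{proof}
Write $g=khe^X$ with commuting factors, where $k$ is elliptic and $X$ is nilpotent. If $X\ne0$, the Jacobson--Morozov theorem puts $X$ in an $\mathfrak{sl}(2,\R)$-triple inside the reductive centralizer of $kh$. Hence $X$ is a limit of elliptic elements commuting with $k$ and $h$. So we may assume that $g=kh$, with a new elliptic $k$ and the same $h$.

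Let $L$ be the identity component of the centralizer of $h$. Choose a symmetric neighborhood $\Omega$ of $1$ in $L$ with $\Omega^2g\subset\Sb$, and $j\ge1$ with $k^j\in\Omega$. Then $\Omega h^j\subset\Omega^2g^j\subset\Sb$, and in particular $h^j\in\Sb$. The closed invariant set $C$ meets the stable set of $\mathrm{att}(h)$, so it meets $\mathrm{att}(h)$. Since $\Omega$ generates $L$ and $h$ acts trivially on $\mathrm{att}(h)$, we get $\mathrm{att}(h)\subset C$. Thus the inclusion $\mathrm{att}(h)\subset\F$ is null homotopic.

On the other hand, the cellular boundary maps of the Bruhat decomposition vanish modulo $2$ (see \cite{RS}). So this inclusion is injective in $\mathbb Z_2$-homology. The compact connected manifold $\mathrm{att}(h)$ must therefore have dimension zero.
\end{proof}

Finally we recall the Borsuk--Ulam theorem for $\mathbb Z_p$, with $p$ prime (see Dold \cite{Do}). If $\mathbb Z_p$ acts freely and orthogonally on the spheres $S^a$ and $S^b$, and there is a continuous equivariant map $S^a\to S^b$, then $a\le b$.

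\section{The control semigroup and the elliptic part of $B$}

The semigroup $\Sb$ contains the group $e^{\R B}$, but there is no a priori reason for it to contain $T$ or to be normalized by $T$. Nevertheless the following holds.

\begin{teo}\label{centralizer}
Under the rank condition, $\inte\Sb$ meets $Z_0$.
\end{teo}

For the proof we first find a smaller semigroup which is normalized by $T$. The averaging used for this is a variant of the technique of \cite{JK}.

\begin{lema}\label{smaller}
There is a path connected semigroup $S_0\subset\Sb$ which contains $1$, has nonempty interior and is normalized by $T$.
\end{lema}

\begin{proof}
Let $W$ be the linear span of $\mathfrak c(S)$. It is invariant under $\ad B$, hence under $\ad E$ and $\mathrm{Ad}(T)$. Let $\mathfrak c^\circ\ne\emptyset$ be the interior of $\mathfrak c(S)$ in $W$. For each eigenvalue $a+ib$ of $\ad B$ with $b>0$ consider the operator
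\[
1+e^{-a\pi/b}\,e^{(\pi/b)\ad B}.
\]
It maps $\mathfrak c^\circ$ into itself and preserves the generalized eigenspaces of $\ad B$. It is nilpotent on those of $a\pm ib$. A product of high powers of these operators therefore maps $\mathfrak c^\circ$ into $\mathfrak c^\circ\cap\ker\ad E$.

Thus $\mathfrak c^\circ$ contains a fixed point of $T$. Let $O\subset\mathfrak c^\circ$ be an open ball of $W$ centered at that point, for a $T$-invariant inner product. Then $O$ is $T$-invariant. It spans $W$, which contains $A$ and $B$, so it generates $\mathfrak g$. Take for $S_0$ the semigroup generated by $\{e^{tX}:t\ge0,\ X\in O\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{centralizer}]
We may assume $E\ne0$. Let $T$ act by conjugation on the space of real $\ell\times\ell$ matrices. Split this space as $M_0\oplus M_1$, where $M_0$ is the fixed subspace and $M_1$ is its invariant complement. Let $\mathrm{pr}$ be the projection onto $M_1$.

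The weights of $T$ on $M_1$ are nontrivial and finite in number. So there is a homomorphism $\tau:S^1\to T$ which pulls each of them back to a nonzero integer. Let $p$ be a prime dividing none of these integers. Then $\mathbb Z_p\subset S^1$ acts freely on $M_1\setminus\{0\}$.

Choose a path $\gamma:[0,1]\to S_0$ with $\gamma(0)=1$ and $\gamma(1)\in\inte S_0$. Define a map from the closed unit disc to $S_0$ by
\[
\phi(s\zeta)=\tau(\zeta)\gamma(s)\tau(\zeta)^{-1},\qquad s\in[0,1],\ \zeta\in S^1 .
\]
It is well defined and continuous because $\gamma(0)=1$. Take $k$ with $2k>\dim M_1$. Following the pattern of Milnor's join construction \cite{Mi}, put
\[
f(z)=\phi(z_1)\phi(z_2)\cdots\phi(z_k)
\]
on the sphere $\{z\in\Cx^k:\max_j|z_j|=1\}\approx S^{2k-1}$. At least one factor is a $T$-conjugate of $\gamma(1)$, so $f(z)\in\inte S_0$. Also $f(\zeta z)=\tau(\zeta)f(z)\tau(\zeta)^{-1}$.

If $\mathrm{pr}\circ f$ had no zero, normalizing it would give a $\mathbb Z_p$-equivariant map from $S^{2k-1}$ to a sphere of dimension $\dim M_1-1<2k-1$. This contradicts the Borsuk--Ulam theorem. Hence $f(z)\in M_0$ for some $z$, that is, $f(z)\in Z\cap\inte\Sb$. A positive power of $f(z)$ lies in $Z_0\cap\inte\Sb$.
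\end{proof}

Since $e^{tB}\in Z_0\cap\Sb$ for all real $t$, we obtain the following.

\begin{coro}\label{curve}
The set $Z_0\cap\inte\Sb$ is nonempty and open in $Z_0$. If it contains $g$, then it contains $ge^{tB}$ for all $t\in\R$.
\end{coro}

\section{Application to controllability}

We now compare the two ends of the curve $t\mapsto ge^{tB}$. We start with $G=\Sl(n,\K)$ and an arbitrary $B$, whose eigenvalues $a_r+ib_r$, $1\le r\le N$, are listed as in the introduction.

\begin{defi}\label{defborder}
The matrix $B$ is \emph{bordered} if there are subsets $I,J\subset\{1,\ldots,N\}$ with $1\le|I|=|J|<N$ such that
\begin{enumerate}
\item $a_r\ge a_s$ whenever $r\in I$ and $s\notin I$;
\item $a_r\le a_s$ whenever $r\in J$ and $s\notin J$;
\item $(b_r)_{r\in I}$ is a rearrangement of $(b_r)_{r\in J}$.
\end{enumerate}
\end{defi}

When $a_1>\cdots>a_N$ this is condition (\ref{border}).

\begin{teo}\label{suff}
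Suppose that $B\in\mathfrak{sl}(n,\K)$ is not bordered. Then (\ref{sys}) is controllable on $\Sl(n,\K)$ for every $A$ such that $(A,B)$ satisfies the rank condition.
\end{teo}

Before the proof we describe the spectrum of $ge^{tB}$. For each value $\beta$ taken by the $b_r$, let $n_\beta$ be the number of indices $r$ with $b_r=\beta$. The algebra of $\K$-matrices commuting with $E$ is
\[
\prod_\beta M_{n_\beta\times n_\beta}(\K_\beta),\qquad \K_0=\K,\qquad \K_\beta=\Cx\ \text{ if }\beta\ne0 .
\]
The component $B_\beta$ of $B$ has the eigenvalues $a_r+i\beta$, where $b_r=\beta$. For $g\in Z$ let
\[
\varrho_{\beta,1}(g)\ge\cdots\ge\varrho_{\beta,n_\beta}(g)
\]
be the moduli of the eigenvalues of its component $g_\beta$. They are continuous in $g$. Together they are the $n$ eigenvalues of the hyperbolic part of $g$, provided each is counted twice when $\K=\R$ and $\beta\neq0$.

\begin{lema}\label{growth}
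For $g$ in a dense subset of $Z_0$, for all $\beta$ and $k$, and for both signs, the limit
\[
\lim_{t\to\pm\infty}\frac1{|t|}\log\varrho_{\beta,k}(ge^{tB})
\]
is the $k$-th largest of the numbers $\pm a_r$ with $b_r=\beta$.
\end{lema}

\begin{proof}
Regard $g_\beta$ and $B_\beta$ as complex matrices. If $\K_\beta=\Hq$ this doubles their size and repeats each modulus and each $a_r$, which does not affect the claim. In all cases every eigenvalue of $B_\beta$ has imaginary part $\beta$. Hence on the $j$-th exterior power
\[
\operatorname{tr}\,{\textstyle\bigwedge^j}(g_\beta e^{tB_\beta})=e^{ij\beta t}\sum_c P_c(t,g)e^{ct}.
\]
Here $c$ runs over the distinct sums of $j$ real parts of eigenvalues, and $P_c$ is polynomial in $t$ and analytic in $g$. The number $P_c(0,1)$ is the dimension of a generalized eigenspace, so it is positive. Since $Z_0$ is connected, there is a dense set of $g\in Z_0$ at which $P_c(0,g)\ne0$ for all $\beta$, $j$ and $c$.

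Take such a $g$ and let $c$ be the largest sum. For large $t>0$ the modulus of the trace is at least a positive constant times $e^{ct}$. The norm of $\bigwedge^j(g_\beta e^{tB_\beta})$ is at most a polynomial times $e^{ct}$. So its spectral radius is $e^{ct+o(t)}$. This radius is the product of the $j$ largest moduli, and comparing consecutive values of $j$ gives the claim for $t\to+\infty$. For $t\to-\infty$ use the smallest sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
Suppose that the rank condition holds and $\Sb\ne G$. Let $\mathrm{Gr}_q(\K^n)$ be the flag manifold given by Theorem \ref{flagtype}. By Lemma \ref{proximal}, for every $g\in\inte\Sb$ the $q$-th largest eigenvalue of the hyperbolic part of $g$ is strictly greater than the next one.

For $g\in Z_0\cap\inte\Sb$ let $k_\beta(g)$ be the number of indices $k$ such that $\varrho_{\beta,k}(g)$ lies above this gap. The functions $k_\beta$ are locally constant, and $1\le\sum_\beta k_\beta<N$.

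By Corollary \ref{curve} we can take $g\in Z_0\cap\inte\Sb$ satisfying Lemma \ref{growth}, and then $k_\beta=k_\beta(ge^{tB})$ does not depend on $t$. Thus, for all $t\in\R$,
\begin{equation}\label{gap}
\varrho_{\beta,k}(ge^{tB})>\varrho_{\beta',k'}(ge^{tB})\qquad\text{if } k\le k_\beta\text{ and }k'>k_{\beta'} .
\end{equation}
For each $\beta$ choose, among the indices $r$ with $b_r=\beta$, a set of $k_\beta$ indices with the largest $a_r$. Let $I$ be the union of these sets. Define $J$ in the same way with the smallest $a_r$. Condition 3 of Definition \ref{defborder} holds by construction. Letting $t\to+\infty$ and $t\to-\infty$ in (\ref{gap}) gives conditions 1 and 2. So $B$ is bordered, contrary to the hypothesis.
\end{proof}

\begin{coro}
Suppose that $a_1>a_r$ and $b_1\ne b_r$ for all $r>1$. Then the rank condition implies controllability of (\ref{sys}).
\end{coro}

\begin{proof}
In Definition \ref{defborder} we would have $1\in I$ and $1\notin J$, which contradicts condition 3.
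\end{proof}

The same idea works in other groups. Recall that $H$ is \emph{regular} if it lies in an open Weyl chamber of a maximal split abelian subalgebra $\mathfrak a\subset\mathfrak g$. In that case $B_{\mathrm{nil}}=0$. On each flag manifold the flow $e^{tH}$ then has one attracting fixed point $x^+$ and one repelling fixed point $x^-$, and $T$ fixes both.

\begin{teo}\label{general}
Let $G$ be a connected noncompact semi-simple matrix group, and let $B\in\mathfrak g$ have regular hyperbolic part. Suppose that on every minimal flag manifold the points $x^+$ and $x^-$ lie in different connected components of the fixed point set of $T$. Then the rank condition implies controllability of (\ref{sys}) on $G$, for every $A\in\mathfrak g$.
\end{teo}

\begin{proof}
Suppose that the rank condition holds and $\Sb\ne G$. Take $\F$ from Theorem \ref{flagtype}. Let $\sigma^\pm$ be the open Bruhat cell of points tending to $x^\pm$ under $e^{tH}$ as $t\to\pm\infty$. The elements $g\in Z_0$ with $gx^+\notin\sigma^+$ or $gx^-\notin\sigma^-$ form an analytic subset which misses $1$. By Corollary \ref{curve} we can choose $g\in Z_0\cap\inte\Sb$ outside it. Put $g_t=ge^{tB}$.

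By Lemma \ref{proximal} the attractor of the hyperbolic part of $g_t$ is a point $x(t)$. Its stable set is an open dense cell, on which $g_t$ acts in exponential coordinates as a linear map of spectral radius less than $1$. So $x(t)$ is the only attracting fixed point of $g_t$. By the implicit function theorem it is continuous in $t$. It is fixed by $T$, because $T$ commutes with $g_t$.

Let $D\subset\sigma^+$ be a small closed ball around $gx^+$. As $t\to+\infty$ the restriction of $g_t$ to $D$ converges in the $C^1$ sense to the constant $gx^+$. For large $t$ it is a contraction of $D$, so $x(t)\in D$. Thus $x(t)\to gx^+$. Likewise $x(t)\to gx^-$ as $t\to-\infty$. The sets $Z_0x^+$ and $Z_0x^-$ are connected and fixed pointwise by $T$. Hence $x^+$ and $x^-$ lie in one component of the fixed point set, a contradiction.
\end{proof}

\begin{coro}
Let $G$ be a connected complex semi-simple group, and let $w_0$ be the longest element of its Weyl group. Let $B=H_1+iH_2$ with $H_1,H_2\in\mathfrak a$ and $H_1$ in the open positive chamber. If $\omega(H_2)\ne\omega(w_0H_2)$ for every fundamental weight $\omega$, then the rank condition implies controllability of (\ref{sys}).
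\end{coro}

\begin{proof}
A minimal flag manifold embeds in the projective space of a fundamental representation, say of highest weight $\omega$. The eigenvalue of $E=iH_2$ on a $T$-fixed line is locally constant on the fixed point set. It equals $i\omega(H_2)$ at $x^+$ and $i\omega(w_0H_2)$ at $x^-$.
\end{proof}

\section{Borders and noncontrollable systems}

In this section we prove the converse of Theorem \ref{suff} for distinct real parts. We put $\mathfrak g=\mathfrak{sl}(n,\K)$.

\begin{teo}\label{nec}
Suppose that $B\in\mathfrak g$ is bordered and that $a_1>\cdots>a_N$. Then there is $A\in\mathfrak g$ such that $(A,B)$ satisfies the rank condition and the bilinear system $\dot v=(A+uB)v$ is not controllable on $\K^n\setminus\{0\}$. In particular (\ref{sys}) is not controllable.
\end{teo}

The proof occupies the rest of the section. After a conjugation we have an orthogonal decomposition $\K^n=V_1\oplus\cdots\oplus V_N$ such that $B$ acts on $V_r$ as $a_r+E_r$. If $\K=\Cx$ or $\Hq$, then $V_r=\K$ and $E_r$ is left multiplication by $ib_r$. If $\K=\R$, then $V_r=\R$ and $E_r=0$ when $b_r=0$, while $V_r=\R^2=\Cx$ and $E_r=ib_r$ when $b_r>0$. In every case $E_r$ is skew symmetric for the standard real inner product.

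If (\ref{border}) holds for $d$, then by passing to complements it holds for $N-d$. So we assume $2d\le N$. Fix a bijection $k\mapsto k'$ from $\{1,\ldots,d\}$ onto $\{N-d+1,\ldots,N\}$ with $b_{k'}=b_k$. We identify $V_{k'}$ with $V_k$, so that $E_{k'}=E_k$. Let $U=\{d+1,\ldots,N-d\}$ be the set of remaining indices. Define $A_0\in\mathfrak g$ by
\[
(A_0v)_k=v_{k'},\qquad (A_0v)_{k'}=v_k,\qquad (A_0v)_j=0\quad(j\in U).
\]
The drift will be a small perturbation of $A_0$, supported on the edges of a graph that we now describe.

If $U\ne\emptyset$ put $\mathcal M=\{a_j:j\in U\}$. If $U=\emptyset$ let $\mathcal M$ consist of one point of the interval $(a_{d+1},a_d)$. In both cases $\mathcal M\subset(a_{k'},a_k)$ for all $k\le d$. Put $c_k=a_k-a_{k'}$ and
\[
(\hat k,m_k)=\begin{cases}(k,\ \max\mathcal M)&\text{if } a_k-\max\mathcal M\le\min\mathcal M-a_{k'},\\
(k',\ \min\mathcal M)&\text{otherwise.}\end{cases}
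\]
This choice ensures that
\begin{equation}\label{port}
|2a_{\hat k}-m_k-\mu|\le c_k\qquad\text{for all }\mu\in\mathcal M .
\end{equation}
Indeed, in the first case
\[
0\le(a_k-m_k)+(a_k-\mu)\le(\min\mathcal M-a_{k'})+(a_k-\min\mathcal M)=c_k,
\]
and the second case is symmetric. Let $\Gamma$ be the undirected graph on $\{1,\ldots,N\}$ whose edges join
\begin{enumerate}
\item[(a)] $k$ and $k'$, for each $k\le d$;
\item[(b)] any two elements of $U$;
\item[(c)] if $U\neq\emptyset$, each $\hat k$ and the index $j\in U$ with $a_j=m_k$;
\item[(d)] if $U=\emptyset$, any two of the indices $\hat k$.
\end{enumerate}
This graph is connected. Let $\mathcal L$ be the space of all $X\in\mathfrak g$ whose block $X_{rs}:V_s\to V_r$ vanishes unless $r=s$ or $\{r,s\}$ is an edge. Note that $A_0\in\mathcal L$.

\begin{lema}\label{generate}
The pair $(A,B)$ satisfies the rank condition for all $A$ in a dense subset of $\mathcal L$.
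\end{lema}

\begin{proof}
The rank condition fails on an algebraic subset of $\mathcal L$, so it suffices to find one $A\in\mathcal L$ for which it holds. Let $\mathfrak h$ be a Cartan subalgebra containing $H$. It consists of block diagonal matrices, since the $a_r$ are distinct. Let $\mathcal L'\subset\mathcal L$ be the subspace with zero diagonal blocks. It is $\ad\mathfrak h$-invariant and $\ad H$ is invertible on it, so its complexification is a sum of root spaces.

Choose $Y\in\mathcal L'$ with a nonzero component in each of these root spaces. Choose $D\in\mathfrak h$ at which the roots take distinct values. Let $\mathfrak l$ be the subalgebra generated by $A=D+Y$ and $B$. It is invariant under $\ad H$, so it contains $D$ and $Y$. Applying powers of $\ad D$ to $Y$ gives $\mathcal L'\subset\mathfrak l$. Taking brackets along paths of $\Gamma$, we find that $\mathfrak l$ contains every off-diagonal block. The off-diagonal blocks generate a nonzero ideal of the simple algebra $\mathfrak g$. Hence $\mathfrak l=\mathfrak g$.
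\end{proof}

Write $\theta_k(x)=(a_k-x)/c_k$, and fix $\kappa>0$ such that
\[
2\kappa\le\theta_k(\mu)\le1-2\kappa\qquad\text{for all }k\le d,\ \mu\in\mathcal M .
\]
Let $\|X\|$ be the largest operator norm of a block of $X$. Consider the nonzero subspaces
\[
V'=\{v:\ v_k=v_{k'}\ (k\le d),\ \ v_j=0\ (j\in U)\},\qquad V''=V_{d+1}\oplus\cdots\oplus V_N .
\]

\begin{prop}\label{barrier}
Let $A=A_0+X$ with $X\in\mathcal L$ and $\|X\|\le\kappa^3/(24N^2)$. Then no trajectory of $\dot v=(A+uB)v$ goes from $V'\setminus\{0\}$ to $V''$.
\end{prop}

To prove this, fix a control $u$ on an interval $[0,t_1]$. We shall rescale each component $v_r$ by a positive weight $w_r(t)$, built from three auxiliary systems.

First, for $k\le d$ let $p_k,p_{k'}$ be the solution of
\[
\dot p_k=ua_kp_k+p_{k'},\qquad \dot p_{k'}=ua_{k'}p_{k'}+p_k,\qquad p_k(0)=p_{k'}(0)=1 .
\]
Both functions are positive. Put
\[
z_k=p_{k'}/p_k,\qquad R_k=z_k+z_k^{-1},\qquad P_k(x)=p_k\,z_k^{\theta_k(x)}\quad(x\in\R).
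\]
Then $P_k(a_k)=p_k$ and $P_k(a_{k'})=p_{k'}$. Since $z_k^s\le R_k$ for $|s|\le1$, we get for $\mu,\nu\in\mathcal M$, using (\ref{port}) for the second bound,
\begin{equation}\label{Pbounds}
\frac{P_k(\nu)}{P_k(\mu)}\le R_k,\qquad
\left(\frac{p_{\hat k}^{\,2}}{P_k(m_k)P_k(\mu)}\right)^{\pm1}\le R_k .
\end{equation}
Moreover, with $\theta=\theta_k(\mu)$,
\begin{equation}\label{Prate}
\frac{d}{dt}\log P_k(\mu)-u\mu=(1-\theta)z_k+\theta z_k^{-1}\in[\,2\kappa R_k,\ (1-2\kappa)R_k\,].
\end{equation}

Next put $\eta=\kappa/N$. For $\mu\in\mathcal M$ solve one system forward in time and its adjoint backward in time:
\begin{align*}
\dot\varphi_\mu&=u\mu\varphi_\mu+\eta\sum_{\nu\in\mathcal M}\varphi_\nu,&\varphi_\mu(0)&=1,\\
\dot\psi_\mu&=-u\mu\psi_\mu-\eta\sum_{\nu\in\mathcal M}\psi_\nu,&\psi_\mu(t_1)&=1 .
\end{align*}
All these functions are positive on $[0,t_1]$. Define
\[
\omega_\mu=\sqrt{\varphi_\mu/\psi_\mu},\qquad
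D_\mu=\sum_{\nu}\left(\frac{\varphi_\nu}{\varphi_\mu}+\frac{\psi_\nu}{\psi_\mu}\right),
\]
\[
\Phi_k=\sum_\mu\frac{\varphi_\mu}{P_k(\mu)},\qquad
\Psi_k=\sum_\mu\psi_\mu P_k(\mu),\qquad
\Lambda_k=\sqrt{\Phi_k/\Psi_k}.
\]
The weights $w_r$, and the rates $\Delta_r$ that go with them, are
\begin{align*}
&w_k=\Lambda_kp_k,\quad w_{k'}=\Lambda_kp_{k'},&&\Delta_k=\Delta_{k'}=R_k&&(k\le d),\\
&w_j=\omega_{a_j},&&\Delta_j=D_{a_j}&&(j\in U).
\end{align*}

\begin{lema}\label{weights}
The following hold on $[0,t_1]$.
\begin{enumerate}
\item $\dot w_j/w_j=ua_j+\frac\eta2\Delta_j$ for $j\in U$.
\item The function $\gamma_k=-\dot\Lambda_k/\Lambda_k$ satisfies $\kappa R_k\le\gamma_k\le(1-\kappa)R_k$.
\item $(w_s/w_r)^2\le\Delta_r\Delta_s$ whenever $r=s$ or $\{r,s\}$ is an edge of $\Gamma$.
\end{enumerate}
\end{lema}

\begin{proof}
Item 1 follows directly from the equations for $\varphi_\mu$ and $\psi_\mu$.

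For item 2 let $\delta_{k\mu}$ be the quantity in (\ref{Prate}). The terms containing $u$ cancel, and
\begin{align*}
-\dot\Phi_k&=\sum_\mu\delta_{k\mu}\frac{\varphi_\mu}{P_k(\mu)}-\eta\sum_{\mu,\nu}\frac{\varphi_\nu}{P_k(\mu)},\\
\dot\Psi_k&=\sum_\mu\delta_{k\mu}\psi_\mu P_k(\mu)-\eta\sum_{\mu,\nu}\psi_\nu P_k(\mu).
\end{align*}
By the first bound in (\ref{Pbounds}) and $\eta|\mathcal M|\le\kappa$, the subtracted terms lie in $[0,\kappa R_k\Phi_k]$ and $[0,\kappa R_k\Psi_k]$ respectively. So $-\dot\Phi_k/\Phi_k$ and $\dot\Psi_k/\Psi_k$ both lie in $[\kappa R_k,(1-\kappa)R_k]$. Their mean is $\gamma_k$.

Item 3 is clear for $r=s$ and for edges of type (a). For type (b),
\[
\left(\frac{\omega_\nu}{\omega_\mu}\right)^2=\frac{\varphi_\nu}{\varphi_\mu}\cdot\frac{\psi_\mu}{\psi_\nu}\le D_\mu D_\nu .
\]
For the other two types write $m=m_k$. We have $\Psi_k\ge\psi_mP_k(m)$ and $\Phi_k\ge\varphi_m/P_k(m)$. With the second bound in (\ref{Pbounds}) this gives
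\begin{align*}
\left(\frac{w_{\hat k}}{\omega_m}\right)^2
&=p_{\hat k}^{\,2}\,\frac{\Phi_k}{\varphi_m}\,\frac{\psi_m}{\Psi_k}
\le\sum_\mu\frac{\varphi_\mu}{\varphi_m}\,\frac{p_{\hat k}^{\,2}}{P_k(m)P_k(\mu)}
\le R_k\sum_\mu\frac{\varphi_\mu}{\varphi_m},\\
\left(\frac{\omega_m}{w_{\hat k}}\right)^2
&=\frac1{p_{\hat k}^{\,2}}\,\frac{\varphi_m}{\Phi_k}\,\frac{\Psi_k}{\psi_m}
\le\sum_\mu\frac{\psi_\mu}{\psi_m}\,\frac{P_k(m)P_k(\mu)}{p_{\hat k}^{\,2}}
\le R_k\sum_\mu\frac{\psi_\mu}{\psi_m}.
\end{align*}
Both right-hand sides are at most $R_kD_m$, which settles type (c). If $U=\emptyset$, then $\mathcal M=\{m\}$ and both right-hand sides equal $R_k$. Hence $(w_{\hat k}/w_{\hat l})^2\le R_kR_l$, which settles type (d).
\end{proof}

\begin{proof}[Proof of Proposition \ref{barrier}]
Let $v(t)$ be a trajectory for the control $u$. Put
\[
\xi_r=\frac{v_r}{w_r},\qquad \zeta_k=\xi_k-\xi_{k'},\qquad f_r=\sum_s\frac{w_s}{w_r}X_{rs}\xi_s .
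\]
For $k\le d$ and $j\in U$ the equation $\dot v=(A_0+X+uB)v$ becomes
\begin{align*}
\dot\xi_k&=uE_k\xi_k+\gamma_k\xi_k-z_k\zeta_k+f_k,\\
\dot\xi_{k'}&=uE_k\xi_{k'}+\gamma_k\xi_{k'}+z_k^{-1}\zeta_k+f_{k'},\\
\dot\xi_j&=uE_j\xi_j-\tfrac\eta2\Delta_j\xi_j+f_j .
\end{align*}
The border condition enters here: the same operator $E_k$ appears in the first two lines. Therefore
\[
\dot\zeta_k=uE_k\zeta_k-(R_k-\gamma_k)\zeta_k+f_k-f_{k'} .
\]
Consider
\[
Q=\sum_{k\le d}\left(|\xi_k|^2-\kappa^{-2}|\zeta_k|^2\right)-\sum_{j\in U}|\xi_j|^2,
\qquad \Xi=\Big(\sum_{r=1}^N\Delta_r|\xi_r|^2\Big)^{1/2}.
\]
The terms containing $u$ do not contribute to $\dot Q$, because the $E_r$ are skew symmetric. Write $\frac12\dot Q=Q_1+Q_2$, where $Q_2$ collects the terms containing some $f_r$.

By Lemma \ref{weights}(2) and $z_k\le R_k$,
\[
Q_1\ge\sum_{k\le d}R_k\left(\kappa|\xi_k|^2-|\xi_k||\zeta_k|+\kappa^{-1}|\zeta_k|^2\right)+\frac\eta2\sum_{j\in U}\Delta_j|\xi_j|^2 .
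\]
The expression in parentheses is at least $\frac\kappa2(|\xi_k|^2+|\zeta_k|^2)$, and hence at least $\frac\kappa6(|\xi_k|^2+|\xi_{k'}|^2)$. So $Q_1\ge\kappa\,\Xi^2/(6N)$.

By Lemma \ref{weights}(3) and the Cauchy--Schwarz inequality, $|f_r|\le\|X\|\sqrt{N\Delta_r}\;\Xi$. Since $\Delta_k=\Delta_{k'}$, it follows that
\[
|Q_2|\le\frac{2}{\kappa^{2}}\sum_{k\le d}(|\xi_k|+|\xi_{k'}|)(|f_k|+|f_{k'}|)+\sum_{j\in U}|\xi_j||f_j|
\le\frac{4N}{\kappa^{2}}\|X\|\,\Xi^2 .
\]
The hypothesis on $\|X\|$ gives $|Q_2|\le Q_1$. Thus $Q$ is nondecreasing.

Now let $v(0)\in V'\setminus\{0\}$. Since $w_k(0)=w_{k'}(0)$, we have $\zeta_k(0)=0$ for all $k$. Also $\xi_j(0)=0$ for $j\in U$. So $Q(0)>0$, and hence $Q(t_1)>0$. This forces $v_k(t_1)\ne0$ for some $k\le d$, that is, $v(t_1)\notin V''$.
\end{proof}

By Lemma \ref{generate} we can choose $X$ in Proposition \ref{barrier} so that $(A_0+X,B)$ satisfies the rank condition. The bilinear system is then not controllable. Neither is (\ref{sys}), because $\Sl(n,\K)$ is transitive on $\K^n\setminus\{0\}$. This proves Theorem \ref{nec}.

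\section{The classification and genericity}

Theorems \ref{suff} and \ref{nec} together give the main result.

\begin{teo}\label{main}
Let $\K=\R$, $\Cx$ or $\Hq$, and let $B\in\mathfrak{sl}(n,\K)$ satisfy $a_1>\cdots>a_N$. The following are equivalent.
\begin{enumerate}
\item For every $A$ such that $(A,B)$ satisfies the rank condition, the system (\ref{sys}) is controllable on $\Sl(n,\K)$.
\item For every such $A$, the system $\dot v=(A+uB)v$ is controllable on $\K^n\setminus\{0\}$.
\item There is no $d$ with $1\le d\le N/2$ such that $(b_1,\ldots,b_d)$ is a rearrangement of $(b_{N-d+1},\ldots,b_N)$.
\end{enumerate}
\end{teo}

For instance, every nonconstant monotone sequence $(b_r)$ satisfies condition 3. We can now answer the question about H3.

\begin{coro}
On $\Sl(n,\Hq)$, the hypotheses H1 and H2 imply controllability if and only if $n\le3$. For $n\le3$ the conditions on $b_1$ and $b_n$ in H2 can be replaced by $|b_1|\ne|b_n|$.
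\end{coro}

\begin{proof}
The normalized eigenvalues of $B$ are $a_r+i|b_r|$. If $n\le3$, the real parts in H2 are distinct and only $d=1$ occurs in condition 3. If $n\ge4$, take distinct real parts and $(b_1,b_2)=(b_{n-1},b_n)=(1,\sqrt2)$. Then H2 holds and $B$ is bordered.
\end{proof}

As an example, take $B=\mathrm{diag}\{3+i,\ 1+i\sqrt2,\ -1+i,\ -3+i\sqrt2\}$ and $\mathcal M=\{0\}$. The graph $\Gamma$ is the path $1,3,2,4$. The drifts of Section 5 are close to the matrix of the permutation $(13)(24)$ and have zero entries at $(1,4)$ and $(4,1)$, in agreement with the theorem of \cite{RSS}.

The genericity theorem of \cite{RSS} also takes a sharper form, in which the only requirement on $A$ is the rank condition.

\begin{coro}
Let $\K=\Cx$ or $\Hq$. There is an open and dense set of matrices $B\in\mathfrak{sl}(n,\K)$ such that, for every $A$, the system (\ref{sys}) is controllable if and only if it satisfies the rank condition.
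\end{coro}

\begin{proof}
Take the matrices for which the $a_r$ are distinct and the $b_r$ are distinct. This set is open by continuity of the eigenvalues. It is dense because the diagonalizable matrices are dense. None of its elements is bordered.
\end{proof}

\begin{rem}
The hypothesis of distinct real parts cannot simply be removed from Theorem \ref{nec}. A nonzero nilpotent $B\in\mathfrak{sl}(2,\R)$ is bordered in the sense of Definition \ref{defborder}. But $e^{\R B}$ is transitive on the complement of a point in the projective line, so by Theorem \ref{flagtype} the rank condition implies controllability. We do not have a necessary and sufficient condition when real parts are repeated, and we do not know whether the converse of Theorem \ref{general} holds for all semi-simple groups.
\end{rem}

\end{document}
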